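\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hd}[1]{\medskip\noindent\textsc{#1:}\ }

\begin{document}
\title[Selection Models with Median Restrictions]{Sample Selection Models with Conditional Median Restrictions: Optimal Rates from a Cube-Root First Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conditional median restriction allows heteroskedasticity of unknown form in a selection equation, but the selection coefficient can then be estimated only at the cube-root rate. This paper finds the minimax rate for the slope of the outcome equation without assuming that the propensity score is smooth. The outcome error and the rank of the selection error are independent of the covariates, one excluded regressor has a regular conditional density, the others are bounded, and the score crosses one half at a linear rate. If the mean of the outcome error has a bounded derivative in the rank, the minimax rate is $n^{-2/5}$ in every fixed dimension. It is $n^{-s/(2s+1)}$ under order-$s$ smoothness of the error law and a rank condition. That condition cannot be dropped, and it holds for every $s$ with correlated normal errors. The estimator is an instrumental variable regression near the maximum score hyperplane. It converges faster than its first step. With undersmoothing and a continuous outcome error, it is asymptotically normal with standard errors that ignore the first step. The minimax rate is also found when the restriction holds on a set of interior quantiles. For a fixed closed set, the root-$n$ rate is attainable if and only if the set has positive Lebesgue measure.

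\medskip\noindent\textsc{Key words.} Sample selection; conditional median restrictions; maximum score; cube-root asymptotics; generated regressors; minimax rates
\end{abstract}
\maketitle

\section{Introduction}

Corrections for sample selection usually assume that the error in the selection equation is independent of the covariates. A conditional median restriction is much weaker, since it permits heteroskedasticity of unknown form. Its cost is well known. The maximum score estimator of Manski (1975, 1985) converges at the rate $n^{-1/3}$ (Kim and Pollard (1990)), and the information for its coefficient is zero (Chamberlain (1986)). That coefficient, however, is seldom the object of the study. What matters is how much of the cost passes to the outcome equation.

Song (2013) asked this question, and claimed that none of it does for estimators that condition on the estimated index. The claim rests on a quadratic bound that fails under its stated assumptions; Section 2.3 gives a counterexample. It thus remains to be decided whether a cube-root first step can be ignored, and what accuracy a median restriction allows.

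This paper answers both questions in the standard threshold-crossing model, where the outcome error and the rank of the selection error are independent of the covariates. This assumption replaces Song's index exogeneity condition. The design is required to be regular in one excluded regressor, and the propensity score to cross the restricted levels at a linear rate. The score is otherwise an arbitrary measurable function, so it need not be uniformly estimable. There are three findings.

First, the slope can be estimated more accurately than the selection coefficient. If the error law is smooth of order two, the minimax rate under the median restriction is $n^{-2/5}$. The maximum score estimator has no first order effect on the estimator that attains it.

Second, more smoothness of the error law does not by itself help: the barrier $n^{-2/5}$ persists for one fixed analytic law. Under an explicit rank condition, however, smoothness of order $s$ gives the minimax rate $n^{-s/(2s+1)}$, and the first step is still negligible. With the correlated normal errors of Heckman (1979), every rate $n^{-1/2+\epsilon}$ is attainable and $n^{-1/2}$ is not.

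Third, suppose that linear quantile restrictions hold on a set $\T$ of levels. The minimax rate is then $h^s$, where $h$ solves
\[
n\,h^{2s}\,\bigl|\{u:\operatorname{dist}(u,\T)\le h\}\bigr|=1 .
\]
Thus an interval of quantiles, however short, restores the root-$n$ rate, and a closed null set does not.

The closest literature estimates the propensity score nonparametrically. Ahn and Powell (1993) and Chen and Khan (2003) obtain root-$n$ estimators of the slope under smoothness conditions that grow with the number of covariates; see also Das, Newey and Vella (2003). The general theories of generated regressors in Mammen, Rothe and Schienle (2012) and Hahn and Ridder (2013) likewise start from an estimable regressor. Horowitz (1992), Kordas (2006) and Volgushev (2020) improve the first step by smoothing, which needs derivatives of the score. Liu, Liu, Sasaki and Wan (2026) improve it by surrogate losses under further distributional conditions. To my knowledge, the minimax rate of the slope under the median restriction was not known.

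Several ideas are borrowed. The order-two estimator combines the first step correction of Newey (1994) with the local instrumental variable idea of Heckman and Vytlacil (2005). Moment functions that remove an incidental parameter, exactly or to high order, appear in Bonhomme (2012), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024). Here such a function depends on an unknown error law and is learned from proxies, in the spirit of Miao, Geng and Tchetgen Tchetgen (2018). The lower bounds use rough random nuisance functions as in Robins and Ritov (1997), and moment matching as in Lepski, Nemirovski and Spokoiny (1999).

Section 2 gives the model, two examples and the main idea. Section 3 states the results. All proofs are in the Appendix.

\section{The Model, Examples, and the Main Idea}

\subsection{The Model}

We observe $n$ independent copies of $(X,D,Y)$, where $X=(V,R)$. Here $V$ is a scalar and $R\in\mathbf R^d$ has first entry one. The vector $Z\in\mathbf R^{d_Z}$ consists of some of the other entries of $R$. The model is
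\begin{equation}\label{model}
Y=D\,(Z^\top\beta+e),\qquad D=1\{U\le p(X)\},
\end{equation}
with $U$ uniform on $(0,1)$. The parameter of interest is $\beta$.

Fix $\tau_0\in(0,1/4]$, a constant $L\ge 2/\tau_0$ and an integer $s\ge2$. Let $\T\subset[\tau_0,1-\tau_0]$ be nonempty and closed. It may depend on $n$. Write $\T^h=\{u:\operatorname{dist}(u,\T)\le h\}$, and let $|\cdot|$ denote Lebesgue measure when applied to sets.

\hd{Assumption C1} $\|R\|\le L$, and the eigenvalues of $\E[RR^\top]$ are at least $1/L$.

\hd{Assumption C2} For each $\tau\in\T$ there is $\theta_\tau\in\Theta\equiv[-L,L]^d$ such that $T_\tau\equiv V-R^\top\theta_\tau$ satisfies the following.

\noindent(i) On $[-1/L,1/L]$, $T_\tau$ has a conditional density given $R$ that takes values in $[1/L,L]$ and is $L$-Lipschitz.

\noindent(ii) $L^{-1}\min\{|T_\tau|,1\}\le (p(X)-\tau)\operatorname{sgn}(T_\tau)\le L|T_\tau|$ almost surely.

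\medskip
Assumption C2(ii) is the quantile restriction, together with a linear rate of crossing. Nothing else is assumed about $p$.

For the error law, define $\mu_j(u)=\E[e^j|U=u]$ and $\kappa_j=j\,\E[e^{j-1}|U\le\tau]$. Let $J_\tau$ be the $(s-1)\times(s-1)$ matrix whose $j$-th column is
\[
\bigl(\mu_j'(\tau),\dots,\mu_j^{(s-2)}(\tau),\ \kappa_j\bigr)^\top,\qquad j=1,\dots,s-1 .
\]

\hd{Assumption G$(s)$} (i) $(e,U)$ is independent of $X$, and $\E|e|^{4(s-1)}\le L$.

\noindent(ii) On $\T^{1/L}$, the functions $\mu_1,\dots,\mu_{s-1}$ and their first $s-1$ derivatives are bounded by $L$.

\noindent(iii) $|\det J_\tau|\ge1/L$ for all $\tau\in\T$.

\medskip
When $s=2$ we have $J_\tau=1$, so the rank condition (iii) is automatic. Let $\mathcal P_s(\T)$ be the set of models satisfying C1, C2 and G$(s)$. Let $h_{n,s}$ be the unique solution of
\begin{equation}\label{hn}
n\,h^{2s}\,|\T^h|=1 .
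\end{equation}
Since $2h\le|\T^h|\le3$ for $h\le 1$, we have $(3n)^{-1/(2s)}\le h_{n,s}\le(2n)^{-1/(2s+1)}$.

\subsection{Examples}

\subsubsection{Example 1: Heteroskedastic Selection with a Median Restriction}
Let
\[
D=1\{V-R^\top\theta\ge\sigma(X)\eta\},
\]
where $(e,\eta)$ is independent of $X$. Suppose that $\eta$ has median zero and a bounded density that is bounded away from zero near zero. Let $\sigma$ be any measurable function lying between two positive constants. Then (\ref{model}) holds with $U=F_\eta(\eta)$ and $p(X)=F_\eta((V-R^\top\theta)/\sigma(X))$, and C2(ii) holds with $\T=\{1/2\}$. The scale may depend on $Z$ in any way.

\subsubsection{Example 2: Selection by Binary Quantile Regression}
Let $D=1\{\varepsilon\le V\}$, and let the conditional $\tau$-quantile of $\varepsilon$ given $X$ be $R^\top\theta_\tau$ for $\tau\in\T$. Then (\ref{model}) holds with $U=F_{\varepsilon|X}(\varepsilon|X)$. Assumption C2(ii) holds if the conditional density of $\varepsilon$ is uniformly bounded, and uniformly bounded away from zero near these quantiles. The other quantiles need not be linear.

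\subsection{A Heuristic Account of the Main Idea}

Consider first conditioning on the estimated index. Lemma A1 of Song (2013) asserts that $a(\theta)=\E[S\,\E[W|X^\top\theta]]$ satisfies $|a(\theta)-a(\theta_0)|\le C\|\theta-\theta_0\|^2$. Let $X=(X_1,X_2)$ be the first two coordinates of a uniform point on the unit sphere of $\mathbf R^3$, and take $W=X_1$, $S=X_2$ and $\theta_0=(1,0)$. Every index $X^\top\theta$ is uniformly distributed and every regression is linear, so the assumptions of that lemma hold. By rotational symmetry,
\[
a(\theta)=\frac{\theta_1\theta_2}{3\|\theta\|^2},
\]
whose gradient at $\theta_0$ is not zero. A first step error of order $n^{-1/3}$ therefore passes to the second step. This agrees with the derivative found by Hahn and Ridder (2013).

This paper uses the index only to build instruments. Take $\T=\{1/2\}$. Under (\ref{model}),
\[
\E[Y|X]=p(X)Z^\top\beta+\Lambda(p(X)),\qquad \Lambda(p)=\int_0^p\mu_1(u)\,du .
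\]
Within distance $h$ of the median hyperplane, $p(X)=1/2+O(h)$, so $\Lambda(p(X))$ is affine in $p(X)$ up to $O(h^2)$. An affine function of $p(X)$ is the conditional mean of an affine function of $D$. Hence for some constants $a_0$ and $a_1$,
\[
\E[Y-DZ^\top\beta-a_0-a_1D\mid X]=O(h^2)
\]
near the hyperplane. This relation involves neither $p$ nor $\theta$, and any function of $X$ supported near the hyperplane is an approximately valid instrument. So $\theta$ is needed only up to $o(h)$. Balancing $h^2$ against $(nh)^{-1/2}$ gives $h=n^{-1/5}$, which is far larger than $n^{-1/3}$.

To go further one needs a proxy for $(p(X)-1/2)^2$. No function of $D$ supplies one, because $D^2=D$. But $De^2,De^3,\dots$ have conditional means that are nonlinear in $p(X)$. The rank condition says that some combination of $1,D,De,\dots,De^{s-1}$ has conditional mean $O(|p(X)-1/2|^s)$ and still responds to a shift of $e$. That combination can be learned from $s$ windows at geometrically spaced distances from the hyperplane. By C2(ii), the unknown values of $p$ in different windows are separated, and a Vandermonde determinant gives identification.

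\section{Estimation and Asymptotic Theory}

\subsection{The Estimator and Its Asymptotic Theory}

The first step is any measurable maximum score estimator,
\[
\hat\theta_\tau\in\arg\max_{\theta\in\Theta}\sum_i(D_i-\tau)1\{V_i>R_i^\top\theta\}.
\]
Fix $\lambda\ge4L^2$, and define
\[
I_1=[-1,-\tfrac12],\qquad I_j=[\tfrac12\lambda^{j-s},\lambda^{j-s}]\quad(2\le j\le s),\qquad I=\textstyle\bigcup_jI_j .
\]
Given a bandwidth $h$ and a pilot estimator $\tilde\beta$, put $t_i=(V_i-R_i^\top\hat\theta_\tau)/h$ and $\tilde e_i=Y_i-Z_i^\top\tilde\beta$. Keep the observations with $t_i\in I$, whether selected or not. Let $\hat\kappa_j$ be the mean of $j\tilde e_i^{\,j-1}$ over those with $D_i=1$. Run the just-identified instrumental variable regression of $Y_i$ on
\begin{equation}\label{iv}
D_iZ_i,\quad 1,\quad D_i,\quad D_i(\tilde e_i^{\,j}-\hat\kappa_j\tilde e_i)\quad(2\le j\le s-1),
\end{equation}
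with instruments $Z_i,\ 1\{t_i\in I_1\},\dots,1\{t_i\in I_s\}$. Let $\hat\beta_\tau$ be the coefficient of $D_iZ_i$, or zero if the equations are singular. For $s=2$, neither $\tilde\beta$ nor $\lambda$ is used.

For a general set $\T$, compute the $\hat\theta_\tau$ from one half of the sample and the regressions from the other. An \emph{order-$s$ step with bandwidth $h$} averages $\hat\beta_\tau$ over a maximal $h$-separated subset of $\T$. For $s=2$, let $\bar\beta$ be the order-two step with bandwidth $h_{n,2}$. For $s\ge3$, start from that estimator and take $s$ order-$s$ steps, each using the preceding result as its pilot, with bandwidths
\[
h^{(l)}=\max\bigl\{h_{n,s},(h^{(l-1)})^{s/(s-1)}\bigr\},\qquad l=1,\dots,s,\qquad h^{(0)}=n^{-2/(5s)} .
\]
Let $\bar\beta$ be the final result.

\hd{Theorem 1} \emph{For every $s\ge2$,}
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_s(\T)}P\bigl\{\|\bar\beta-\beta\|>A\,h_{n,s}^s\bigr\}=0 .
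\]

The next theorem concerns the median restriction alone, and needs no sample splitting. Let $\hat\beta=\hat\beta_{1/2}$ be computed from the whole sample with inputs $(\hat\theta,\tilde\beta)$. Let $\hat\beta^\circ$ be the infeasible version with inputs $(\theta_{1/2},\beta)$. Let $\hat\Sigma$ be the block for $D_iZ_i$ of the usual heteroskedasticity-robust covariance matrix of regression (\ref{iv}), with no correction for estimated inputs.

\hd{Theorem 2} \emph{Let $P\in\mathcal P_s(\{1/2\})$, $nh^{2s-1}\to\infty$ and $nh^{2s+1}=O(1)$. Let $\hat\theta=\theta_{1/2}+o_P(h)$ and $\tilde\beta=\beta+o_P(h^{s-1})$ be any estimators, possibly from the same sample. The maximum score estimator and $\bar\beta$ satisfy these conditions.}

\noindent(i) \emph{$\sqrt{nh}\,(\hat\beta-\beta)=O_P(1)$ and $\sqrt{nh}\,(\hat\beta-\hat\beta^\circ)=o_P(1)$.}

\noindent(ii) \emph{If also $nh^{2s+1}\to0$ and $e$ is continuously distributed, then $nh\hat\Sigma=O_P(1)$ and}
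\[
\hat\Sigma^{-1/2}(\hat\beta-\beta)\overset{d}{\to}N(0,I_{d_Z}).
\]

\hd{Remarks 1} Theorem 2 gives the property that Song (2013) sought: inference can proceed as if the selection coefficient were known. As $s$ grows, the accuracy required of the first step falls, while that of the second step approaches $n^{-1/2}$.

\hd{2} The proof of Theorem 1 uses independence only through $\E[e^j|U,X]=\mu_j(U)$ for $j\le s-1$ and a bound on $\E[|e|^{4(s-1)}|X]$, with $U$ independent of $X$. In particular, for $s=2$ the outcome error may be heteroskedastic as well.

\subsection{Lower Bounds}

Say that a parameter $\gamma$ \emph{cannot be estimated within $r_n$} on a class of models if
\[
\liminf_{n\to\infty}\inf_{\hat\gamma}\sup_PP\{\|\hat\gamma-\gamma\|\ge r_n\}\ge1/4 ,
\]
where the infimum is over all estimators.

\hd{Theorem 3} \emph{Suppose that $L$ is sufficiently large, depending only on $(s,d,\tau_0)$. There is $c>0$ such that the following hold.}

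\noindent(i) \emph{On $\mathcal P_s(\T)$, $\beta$ cannot be estimated within $c\,h_{n,s}^s$. If $d\ge4s+2$, this remains true when $p$ is required to be $L$-Lipschitz.}

\noindent(ii) \emph{There is a fixed law of $(e,U)$, with all moments finite and every $\mu_j$ entire, such that $\beta$ cannot be estimated within $c\,h_{n,2}^2$ on the models that have this error law, independent of $X$, and satisfy C1--C2.}

\noindent(iii) \emph{Let $(e,\Phi^{-1}(U))$ be independent of $X$ and have a given bivariate normal law, with correlation other than $0$ and $\pm1$. Let $\T$ be fixed with $|\T|=0$. Then for every $A>0$, $\beta$ cannot be estimated within $An^{-1/2}$ on the models with this error law that satisfy C1--C2.}

\noindent(iv) \emph{On $\mathcal P_s(\{1/2\})$, $\theta_{1/2}$ cannot be estimated within $c\,n^{-1/3}$.}

\emph{Parts (i)--(iii) hold even if the $\theta_\tau$, the law of $X$ and the law of $(e,U)$ are known.}

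\medskip
Theorems 1 and 3(i) show that $h_{n,s}^s$ is the minimax rate. Part (ii) shows that the rank condition cannot be dropped. Part (iv) shows that no first step is uniformly as fast as the second.

\subsection{Examples Revisited}

\subsubsection{Example 1: Heteroskedastic Selection with a Median Restriction}
Here $h_{n,s}=(2n)^{-1/(2s+1)}$, so the minimax rate is $n^{-s/(2s+1)}$. The rank condition holds at every order in the usual control function model.

\hd{Proposition 1} \emph{Let $e=\rho\eta+\zeta$ and $U=F_\eta(\eta)$, where $\rho\ne0$ and $\eta,\zeta,X$ are independent. Suppose that $\eta$ and $\zeta$ have all moments, and that $\eta$ has a positive, infinitely differentiable density. Then for every $s\ge 2$ there is $L$ such that G$(s)$ holds for every $\T\subset[\tau_0,1-\tau_0]$.}

\medskip
The estimator does not use this structure. For correlated normal errors, Theorem 1 thus attains $n^{-1/2+\epsilon}$ for every $\epsilon>0$, and Theorem 3(iii) rules out $n^{-1/2}$. The constants are not uniform as $\rho\to0$.

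\subsubsection{Example 2: Selection by Binary Quantile Regression}
By (\ref{hn}), $\sqrt n\,h_{n,s}^s=|\T^{h_{n,s}}|^{-1/2}$. For a fixed closed set, $|\T^h|\downarrow|\T|$ as $h\downarrow0$. Hence the root-$n$ rate is attainable on $\mathcal P_s(\T)$ if and only if $|\T|>0$.

If $\T$ consists of $N$ equally spaced levels spanning $[\tau_0,1-\tau_0]$, then $|\T^h|\asymp\min\{Nh,1\}$, and the minimax rate is
\[
\max\bigl\{(nN)^{-s/(2s+1)},\ n^{-1/2}\bigr\}.
\]
So of order $n^{1/(2s)}$ such restrictions are necessary and sufficient for the root-$n$ rate.

\section{Conclusion}

In the model studied here, the cube-root rate of the selection coefficient does not limit inference on the outcome equation. The limit comes from the part of the propensity score that cannot be learned, and it is determined by the error law and the size of the set of restricted quantiles. The procedures take $s$, and for $s\ge3$ the constant in C2(ii), as given. Normality is proved only under the single median restriction. Adaptive tuning and finite sample performance are not studied.

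\section{The Appendix}

Constants $c,C$ and the symbol $O(\cdot)$ depend only on $(s,d,L,\tau_0,\lambda)$, and on $A$ where it appears. We write $\Pn$ for the sample mean, and $P$ for expectation with estimated arguments held fixed. We use Theorem 2.14.1 of van der Vaart and Wellner (1996) in the following form. For a VC-type class $\mathcal F$ with envelope $F$, and for $r\ge2$,
\begin{equation}\label{max}
\E\sup_{f\in\mathcal F}|(\Pn-P)f|^r\le C_r\,n^{-r/2}\,\E(\Pn F^2)^{r/2}.
\end{equation}

\subsection{Proofs of Theorems 1 and 2}

Fix $\tau\in\T$. The first lemma is the standard cube-root bound, in the uniform form needed here.

\hd{Lemma A1} \emph{Under C1--C2, $P\{\|\hat\theta_\tau-\theta_\tau\|>x\}\le C(nx^3)^{-2}$ for all $x>0$.}

\hd{Proof} Let $f_\theta=(D-\tau)(1\{V>R^\top\theta\}-1\{T_\tau>0\})$. By C2, and because $R$ and $\Theta$ are bounded,
\[
-Pf_\theta\ge c\,\E\min\{|R^\top(\theta-\theta_\tau)|,1/L\}^2\ge c\|\theta-\theta_\tau\|^2 .
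\]
We may assume $nx^3\ge1$ and that $x$ is at most the diameter of $\Theta$. The class $\{f_\theta:\|\theta-\theta_\tau\|\le2x\}$ has envelope $1\{|T_\tau|\le2Lx\}$, whose mean is at most $Cx$. By (\ref{max}), the supremum of $|(\Pn-P)f_\theta|$ over this class has fourth moment at most $Cx^2/n^2$. If $x<\|\hat\theta_\tau-\theta_\tau\|\le2x$, this supremum is at least $cx^2$, because $\Pn f_{\hat\theta_\tau}\ge0$. That event has probability at most $C(nx^3)^{-2}$. Sum over dyadic shells. $\blacksquare$

\medskip
Define three vectors in $\mathbf R^{s+1}$:
\begin{align*}
\Psi&=(1,D,De,\dots,De^{s-1})^\top,\\
\dot\Psi&=(0,0,D,2De,\dots,(s-1)De^{s-2})^\top,\\
\kappa&=(0,0,\kappa_1,\dots,\kappa_{s-1})^\top .
\end{align*}
Then $\E[\Psi|X]=\Gamma(p(X))$, where
\[
\Gamma(p)=\Bigl(1,\ p,\ \int_0^p\mu_1,\ \dots,\ \int_0^p\mu_{s-1}\Bigr)^\top
\]
has $s$ bounded derivatives on $|p-\tau|\le1/L$. When $p(X)$ is in that range,
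\begin{equation}\label{dot}
\E[\dot\Psi|X]=\tau\kappa+O(|p(X)-\tau|).
\end{equation}

Let $G$ be the square matrix with rows $\Gamma^{(i)}(\tau)^\top/i!$ for $0\le i\le s-1$, followed by $\kappa^\top$. It is block triangular, and $\det G=\det J_\tau/\prod_{i<s}i!$. Hence $\|G^{-1}\|\le C$. Let $\pi_0$ be the last column of $G^{-1}$, and put $\xi=\pi_0^\top\Psi$. Then $\pi_0^\top\kappa=1$, and by Taylor's theorem,
\begin{equation}\label{xi}
|\E[\xi|X]|\le C|p(X)-\tau|^s\qquad\text{when }|p(X)-\tau|\le1/L .
\end{equation}

With $t=(V-R^\top\theta)/h$ and $Q=(p(X)-\tau)/h$, define
\begin{align*}
\iota_\theta&=h^{-1}\bigl(Z^\top1_I(t),1_{I_1}(t),\dots,1_{I_s}(t)\bigr)^\top,\\
M(\theta)&=P\bigl[\iota_\theta\,(\tau Z^\top,1,Q,\dots,Q^{s-1})\bigr].
\end{align*}
If $\|\theta-\theta_\tau\|\le h/L$, then $|T_\tau|\le2h$ and $|Q|\le2L$ wherever $\iota_\theta\ne0$.

\hd{Lemma A2} \emph{There is $c_0>0$ such that, if $h\le c_0$ and $\|\theta-\theta_\tau\|\le c_0h$, then}
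\[
\|M(\theta)-M(\theta_\tau)\|\le C\|\theta-\theta_\tau\|/h,\qquad \|M(\theta)\|+\|M(\theta)^{-1}\|\le C .
\]

\hd{Proof} The indicators in $\iota_\theta$ and $\iota_{\theta_\tau}$ differ on an event of probability $O(\|\theta-\theta_\tau\|)$. This gives the first bound. Since the entries are bounded, it remains to show that $|\det M(\theta_\tau)|\ge c$.

Let $\omega$ be the law of $R$ weighted by the conditional density of $T_\tau$ at zero, and let $\bar Z$ be the mean of $Z$ under the normalized $\omega$. Column operations replace $Z^\top$ by $(Z-\bar Z)^\top$ in the row vector defining $M$. By C2(i), the lower left block then becomes $O(h)$. The upper left block becomes
\[
\tau|I|\int(z-\bar Z)(z-\bar Z)^\top d\omega+O(h),
\]
and its leading term has eigenvalues bounded below by C1.

Let $Q_1,\dots,Q_s$ be independent, with $Q_j$ distributed as $Q$ given $T_\tau/h\in I_j$. By multilinearity and Vandermonde's formula, the lower right block has determinant
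\[
\prod_{j=1}^s\frac{P\{T_\tau/h\in I_j\}}{h}\ \cdot\ \E\prod_{i<j}(Q_j-Q_i).
\]
By C2(ii), $Q_1\le-1/(2L)$, and $\lambda^{j-s}/(2L)\le Q_j\le L\lambda^{j-s}$ for $j\ge2$. Since $\lambda\ge4L^2$, every factor is bounded below by a positive constant. $\blacksquare$

\medskip
Let $\Delta(\theta)=\max_m\|(\Pn-P)\iota_\theta m\|$, where $m$ ranges over the constant $1$ and the products of $D$ with monomials in $(e,Z)$ of degree at most $s-1$. For fixed $\theta$ with $\|\theta-\theta_\tau\|\le c_0h$, and $nh\ge1$, direct moment bounds give
\begin{equation}\label{del}
\E\Delta(\theta)^2\le C(nh)^{-1},\qquad \E\Delta(\theta)^4\le C(nh)^{-2}.
\end{equation}

Write $\iota,M,\Delta$ for the values at $\hat\theta_\tau$, and put $u=\tilde\beta-\beta$. For $s=2$ the estimator does not depend on the pilot, and we take $u=0$. Let $[\,\cdot\,]_\beta$ denote the first $d_Z$ coordinates of a vector. The next lemma is deterministic, so it allows any dependence between the inputs and the sample.

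\hd{Lemma A3} \emph{For each $A\ge1$ there is $c_0>0$ with the following property. If $h\le c_0$, $\|\hat\theta_\tau-\theta_\tau\|\le c_0h$, $\Delta\le c_0h^{s-1}$ and $\|u\|\le Ah^{s-1}$, then the equations for (\ref{iv}) are nonsingular, and}
\[
\bigl\|\hat\beta_\tau-\beta-[M^{-1}\Pn\iota\xi]_\beta\bigr\|\le C\bigl(\Delta^2h^{1-s}+h^{s+1}+h\|u\|\bigr).
\]

\hd{Proof} Let $\tilde\Psi$ be $\Psi$ with $\tilde e$ in place of $e$, and let $\hat\kappa=(0,0,1,\hat\kappa_2,\dots,\hat\kappa_{s-1})^\top$. The residual of (\ref{iv}) at slope $b$ has the form $\pi^\top\tilde\Psi-DZ^\top(b-\tilde\beta)$. As the other coefficients vary, $\pi$ ranges bijectively over $\{\pi:\pi^\top\hat\kappa=1\}$. The equations are therefore
\begin{equation}\label{eq}
\Pn[\iota\tilde\Psi^\top]\,\pi=\Pn[\iota DZ^\top](b-\tilde\beta),\qquad\pi^\top\hat\kappa=1 .
\end{equation}

Both $\Delta$ and $\|u\|$ are $O(h)$. Also $D\tilde e=D(e-Z^\top u)$, so $\tilde\Psi$ is a polynomial in $u$ whose coefficients are covered by $\Delta$. Using (\ref{dot}), we obtain $\hat\kappa=\kappa+O(h)$ and $\Pn[\iota DZ^\top]=\tau P[\iota Z^\top]+O(h)$. We also obtain
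\begin{align*}
\Pn[\iota\tilde\Psi^\top]&=\Pn[\iota\Psi^\top]-\Pn[\iota(Z^\top u)\dot\Psi^\top]+O(\|u\|^2)\\
&=\Pn[\iota\Psi^\top]-\Pn[\iota DZ^\top]\,u\,\hat\kappa^\top+E_0,\qquad \|E_0\|\le Ch\|u\| .
\end{align*}
Because $\hat\kappa^\top\pi=1$, the first equation in (\ref{eq}) becomes
\begin{equation}\label{eq2}
\bigl(\Pn[\iota\Psi^\top]+E_0\bigr)\pi=\Pn[\iota DZ^\top](b-\beta).
\end{equation}

Let $\hat G$ be $G$ with last row $\hat\kappa^\top$, so that $\|\hat G^{-1}\|\le C$. The last column of $\hat G^{-1}$ is
\[
\hat\pi_0=\pi_0/(\hat\kappa^\top\pi_0)=(1+O(h))\,\pi_0 .
\]
Let $B$ consist of the first $s$ columns of $\hat G^{-1}$, multiplied by $1,h^{-1},\dots,h^{1-s}$ respectively. Then $\|B\|\le Ch^{1-s}$ and $\hat\kappa^\top B=0$. Wherever $\iota\neq0$, Taylor's theorem gives
\[
\Gamma(p(X))^\top B=(1,Q,\dots,Q^{s-1})+O(h).
\]

Every admissible $\pi$ equals $\hat\pi_0-Bw$ for a unique $w\in\mathbf R^s$. In these coordinates, (\ref{eq2}) reads
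\[
\hat M\binom{b-\beta}{w}=(1+O(h))\,\Pn\iota\xi+O(h\|u\|),
\]
where $\hat M=\bigl[\,\Pn[\iota DZ^\top],\ (\Pn[\iota\Psi^\top]+E_0)B\,\bigr]$. Since $\|E_0B\|\le Ch^{2-s}\|u\|\le Ch$, we have
\begin{equation}\label{Mhat}
\|\hat M-M\|\le C(h+\Delta h^{1-s}).
\end{equation}
By Lemma A2, $\|\hat M^{-1}\|\le C$ when $c_0$ is small. By (\ref{xi}), $\|\Pn\iota\xi\|\le C(\Delta+h^s)$. The error in the stated expansion is thus at most
\[
C\{(h+\Delta h^{1-s})(\Delta+h^s)+h\|u\|\}.
\]
The inequality $2h\Delta\le\Delta^2h^{1-s}+h^{s+1}$ completes the proof.

For later use, note that $\|w\|\le C(\Delta+h^s)$, so the fitted vector $\hat\pi$ satisfies
\begin{equation}\label{pi}
\|\hat\pi-\pi_0\|\le C(h+\Delta h^{1-s}).\qquad\blacksquare
\end{equation}

\hd{Proof of Theorem 1} All $O_P$ statements in this proof are uniform over $\mathcal P_s(\T)$. We first show that an order-$s$ step with $h_{n,s}\le h\to0$, and with pilot error $O_P(h^{s-1})$, has error $O_P(h^s)$.

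Let $N$ be the number of levels averaged. Then $N\le2/h$, and maximality gives $|\T^h|\le4hN$. By (\ref{hn}),
\[
nh^{2s}\ge1/3,\qquad (nhN)^{-1}\le4h^{2s}.
\]
Apply Lemma A1, and then (\ref{del}) conditionally on the first half of the sample. The conditions of Lemma A3 on $\hat\theta_\tau$ and $\Delta$ fail at one or more of the $N$ levels with probability at most
\[
CN\bigl\{(nh^3)^{-2}+(nh^{2s-1})^{-2}\bigr\}\le CNh^2\le Ch .
\]
By (\ref{del}), the average over levels of the remainders in Lemma A3 is $O_P((nh^s)^{-1}+h^s)=O_P(h^s)$.

Now condition on a first half for which $\|\hat\theta_\tau-\theta_\tau\|\le c_0h$ at all $N$ levels. The average of the linear terms is the sample mean of the independent variables
\[
N^{-1}\sum_\tau[M_\tau^{-1}\iota_\tau\xi_\tau]_\beta .
\]
Their mean is $O(h^s)$ by (\ref{xi}). If $\iota_\tau\ne0$, then $|p(X)-\tau|\le2Lh$. As the levels are $h$-separated, at most $C$ summands are nonzero for any observation. The second moment is therefore at most $CN^{-2}\cdot N/h$, and the sample mean has variance at most $C/(nhN)\le Ch^{2s}$. This proves the claim, and hence the theorem for $s=2$.

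For $s\ge3$, we have $\mathcal P_s(\T)\subset\mathcal P_2(\T)$, so the starting error is $O_P(n^{-2/5})=O_P((h^{(0)})^s)$. Since $(h^{(l-1)})^s\le(h^{(l)})^{s-1}$, induction shows that the error after step $l$ is $O_P((h^{(l)})^s)$. Finally, $(s/(s-1))^s>2$ and $h_{n,s}\ge(3n)^{-1/(2s)}$ imply that $h^{(s)}=h_{n,s}$ for large $n$. $\blacksquare$

\hd{Proof of Theorem 2} The bandwidth conditions imply $n^{-1/3}=o(h)$ and $n^{-s/(2s+1)}=o(h^{s-1})$. So the maximum score estimator and $\bar\beta$ qualify as inputs, by Lemma A1 and Theorem 1.

Write $\iota_0$ and $M_0$ for the values at $\theta_{1/2}$. Choose $\delta_n=o(h)$ such that $\|\hat\theta-\theta_{1/2}\|\le\delta_n$ with probability tending to one. For each $m$ in the definition of $\Delta$, consider the coordinates of $(\iota_\theta-\iota_0)m$ with $\|\theta-\theta_{1/2}\|\le\delta_n$. They form a VC-type class. Its envelope is $Ch^{-1}(1+|e|^{s-1})$ times the indicator that $T_{1/2}$ lies within $L\delta_n$ of an endpoint of some $hI_j$. By (\ref{max}),
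\[
\sup_{\|\theta-\theta_{1/2}\|\le\delta_n}\|(\Pn-P)(\iota_\theta-\iota_0)m\|=O_P\bigl(h^{-1}\sqrt{\delta_n/n}\bigr)=o_P((nh)^{-1/2}).
\]
Hence $\Delta=O_P((nh)^{-1/2})=o_P(h^{s-1})$. By (\ref{xi}), $\|P(\iota-\iota_0)\xi\|\le Ch^{s-1}\delta_n=o(h^s)$, and by Lemma A2, $M-M_0=o_P(1)$. The remainder in Lemma A3, multiplied by $\sqrt{nh}$, is
\[
O_P\bigl((nh^{2s-1})^{-1/2}\bigr)+o_P\bigl((nh^{2s+1})^{1/2}\bigr)=o_P(1).
\]
Therefore
\[
\sqrt{nh}\,(\hat\beta-\beta)=\sqrt{nh}\,[M_0^{-1}\Pn\iota_0\xi]_\beta+o_P(1).
\]
The leading term is $O_P(1)$, and the same expansion holds for $\hat\beta^\circ$. This proves (i).

For (ii), let $\Omega_n=hP[\iota_0\iota_0^\top\xi^2]$. On $\{D=1\}$, $\xi$ is a polynomial in $e$, and it is not constant because $\pi_0^\top\kappa=1$. Since $e$ is continuously distributed, $\E[\xi^2|X]\ge\E[\xi^21\{U\le1/4\}|X]$ is bounded away from zero where $\iota_0\ne0$. By C1 and C2(i), the eigenvalues of $\Omega_n$ are then bounded and bounded away from zero. The mean $\sqrt{nh}\,P\iota_0\xi$ tends to zero. Lyapunov's theorem with fourth moments gives
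\[
\Omega_n^{-1/2}\sqrt{nh}\,\Pn\iota_0\xi\overset{d}{\to}N(0,I).
\]

The matrix $\hat\Sigma$ is unchanged by a nonsingular linear transformation of the last $s$ regressors. Since $\hat\kappa^\top B=0$, the matrix $\hat M$ is the sample moment matrix for the transformed regressors $(DZ,B^\top\tilde\Psi)$. Thus $nh\hat\Sigma$ is the upper left block of
\[
\hat M^{-1}\,h\Pn[\iota\iota^\top\hat\xi^2]\,(\hat M^{-1})^\top,
\]
where $\hat\xi$ is the fitted residual. By (\ref{Mhat}), $\hat M-M_0=o_P(1)$. By (\ref{pi}), $|\hat\xi_i-\xi_i|\le o_P(1)(1+|e_i|^{s-1})$ uniformly in $i$. Replacing $\iota$ by $\iota_0$ in the middle factor costs $O_P(\delta_n/h)$. By Chebyshev's inequality, that factor is therefore $\Omega_n+o_P(1)$. This proves (ii). $\blacksquare$

\subsection{Proof of Theorem 3}

Let $V$ be uniform on $[\tau_0/2,1-\tau_0/2]$, and let the nonconstant entries of $R$ be uniform on $[-1,1]$, all independent. We identify $x$ with its $d$ nonconstant coordinates. Take $\theta_\tau=(\tau,0,\dots,0)$. Only the first coordinate of $\beta$ will be nonzero, and $z$ denotes the corresponding regressor. Constants in the constructions below do not depend on $L$. For large $L$, Assumptions C1--C2 hold whenever
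\begin{equation}\label{band}
p(x)\in[\tau_0/4,1-\tau_0/4],\qquad|p(x)-v|\le\tfrac12\operatorname{dist}(v,\T).
\end{equation}

An error law is described by the function $g$ with $P\{e\in dy,\,U\le p\}=g(y,p)\,dy$. It is valid if $g(\cdot,0)=0$ and each $\partial_pg(\cdot,p)$ is a probability density. Let $\varphi$ be the standard logistic density. It satisfies $|\varphi(y+a)|\le C\varphi(y)$ for complex $|a|\le1$, so Cauchy's estimate gives $|\varphi^{(j)}|\le Cj!\,\varphi$.

\hd{Lemma B1} \emph{Fix an error law. For $l=0,1$, let $\beta^l$ be a slope, and let $\nu^l_x$ be a probability kernel supported on the values allowed by (\ref{band}). Let $\bar P^l$ be the law of $(X,D,Y)$ when the score is drawn from $\nu^l_X$. Suppose that $(\bar P^0)^n$ and $(\bar P^1)^n$ are within $1/4$ in total variation. Then every estimator has error at least $\|\beta^1-\beta^0\|/2$ with probability at least $1/4$ under some model with a nonrandom score satisfying (\ref{band}).}

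\hd{Proof} Let $\chi$ be a Lipschitz function that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Let $(\omega_m)_{m\in\mathbf Z^d}$ be independent and uniform on $[0,1]$. With $w=w_0n^{-2/d}$, put
\[
S(x)=2\operatorname{dist}\Bigl(\sum_m\omega_m\chi(x/w-m),\ \mathbf Z\Bigr).
\]
At each $x$, some $\omega_m$ has coefficient one, so $S(x)$ is uniform on $[0,1]$. Values at points more than $2w$ apart in the maximum norm are mutually independent, and $S$ is $(C/w)$-Lipschitz.

Let $p^l(x)$ be the $S(x)$-quantile of $\nu^l_x$. This defines a prior on admissible scores. When the $X_i$ are pairwise more than $2w$ apart, the conditional law of the data under this prior is that under $(\bar P^l)^n$. The separation fails with probability at most $Cn^2w^d$, which is at most $1/8$ for small $w_0$. The two mixtures are therefore within $1/2$ in total variation. Any test between them has error probabilities summing to at least $1/2$, which gives the claim. $\blacksquare$

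\hd{Lemma B2} \emph{Let $h=h_{n,s}$. Suppose that an error law $g$ and a function $\psi(q;v)$, $q\in[-1,1]$, satisfy the following, uniformly in $y$, in $v$ in the support of $V$, and in $p\in[\tau_0/4,1-\tau_0/4]$.}

\noindent(a) \emph{$g\ge c\varphi$, and $|\partial_yg|+|\partial_y^2g|+|\partial_y\partial_pg|\le C\varphi$.}

\noindent(b) \emph{$\psi$ is bounded and $(C/h)$-Lipschitz in $v$, and $\int\psi\,dq=\int q\psi\,dq=0$.}

\noindent(c) \emph{The integral $\int g(y,v+\alpha q)\psi(q;v)\,dq$ is $O(h^s\varphi(y))$ for $0\le\alpha\le h$. At $\alpha=h$ it equals $h^s\partial_yg(y,v)+O(h^{s+1}\varphi(y))$.}

\noindent\emph{Then $\beta$ cannot be estimated within $ch^s$ on the models with this error law that satisfy (\ref{band}). If $d\ge4s+2$, scores with a bounded Lipschitz constant suffice.}

\hd{Proof} Let $\alpha(v)=\min\{h,\operatorname{dist}(v,\T)/2\}$, and let $b>0$ be a small constant. For $l=0,1$, take $\beta^l=l\,bh^s$. Let $\nu^l_x$ be the law of $v+\alpha(v)q$, where $q$ has density $\frac12+l\,bz\psi(q;v)\ge\frac14$ on $[-1,1]$.

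By (b), $P\{D=0|X\}$ is the same under $\bar P^0$ and $\bar P^1$. By (a), the conditional densities of $(Y,D=1)$ differ by
\begin{align*}
&\int g(y-zbh^s,p)\,\nu_x^1(dp)-\int g(y,p)\,\nu_x^0(dp)\\
&\quad=bz\Bigl\{\int g(y,v+\alpha(v)q)\psi(q;v)\,dq-h^s\partial_yg(y,v)\Bigr\}+O(bh^{s+1}\varphi(y)).
\end{align*}
By (c), this is $O(bh^s\varphi)$ when $v\in\T^{2h}$, and $O(bh^{s+1}\varphi)$ otherwise. We have $|\T^{2h}|\le2|\T^h|$ and $h^2\le|\T^h|$. Hence
\[
\chi^2(\bar P^1,\bar P^0)\le Cb^2h^{2s}\bigl(|\T^{2h}|+h^2\bigr)\le Cb^2/n .
\]
For small $b$, Lemma B1 applies.

The quantile function of $q$ is Lipschitz in its argument and in $z$, and is $(C/h)$-Lipschitz in $v$. So the scores built in Lemma B1 have Lipschitz constant at most $C(1+h/w)$. This is bounded when $2/d\le1/(2s+1)$. $\blacksquare$

\hd{Proof of (i)} By linear independence, there are smooth compactly supported functions $\chi_1,\dots,\chi_{s-2}$ such that $\int y^j\chi_i\varphi\,dy=1\{j=i+1\}$ for $0\le j\le s-1$. For a small fixed $a>0$, put
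\[
g_0(y,p)=\varphi(y)\int_0^p\Bigl(1+a\sum_{i=1}^{s-2}u^i\chi_i(y)\Bigr)du .
\]
This is a valid error law, and it is a polynomial in $p$ of degree at most $s-1$. Under it, $\mu_1=0$, and $\mu_j(u)$ is a constant plus $au^{j-1}$ for $2\le j\le s-1$. Hence $|\det J_\tau|=a^{s-2}\prod_{i\le s-2}i!$ for every $\tau$.

Now set
\[
g(y,p)=g_0\bigl(y-h^s\cos(p/h),\,p\bigr).
\]
Then $\partial_pg=\partial_pg_0+O(h^{s-1}\varphi)$ is positive for large $n$ and integrates to one. So $g$ is valid, and it satisfies (a). For $i\le s$ and $j\le s-1$, the $i$-th derivative in $p$ of $\int y^j(g-g_0)\,dy$ is $O(h^{s-i})$. Therefore the $\mu_j$ have $s-1$ bounded derivatives, and $J_\tau$ changes by $O(h)$. Thus G$(s)$ holds for large $L$.

Choose bounded functions $\psi_1,\psi_2$ on $[-1,1]$ that are orthogonal to all polynomials of degree at most $s-1$, and are dual to $(\cos q,\sin q)$. Put
\[
\psi(q;v)=-\cos(v/h)\psi_1(q)+\sin(v/h)\psi_2(q).
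\]
Then (b) holds, and $\int\cos(v/h+q)\psi(q;v)\,dq=-1$. For $0\le\alpha\le h$,
\[
g(y,v+\alpha q)=g_0(y,v+\alpha q)-h^s\cos\Bigl(\frac{v+\alpha q}{h}\Bigr)\partial_yg(y,v)+O(h^{s+1}\varphi(y)).
\]
The first term integrates to zero against $\psi$, so (c) holds. Apply Lemma B2. $\blacksquare$

\hd{Proof of (ii)} For a small fixed $a>0$, let
\[
g(y,p)=\sum_{j\ge0}\frac{a^jp^{2j+1}}{(2j+1)!}\,\varphi^{(j)}(y).
\]
The bound $|\varphi^{(j)}|\le Cj!\,\varphi$ shows that this series is entire in $p$, and that each of its partial derivatives is $O(\varphi)$ locally uniformly in $p$. It also gives $\partial_pg\ge\varphi/2$ on $[0,1]$. Since $\int\partial_pg\,dy=1$, the law is valid. It has all moments, and every $\mu_j$ is entire. Moreover,
\[
\partial_p^2g=a\,\partial_yg .
\]
Under this law, dispersion in the score looks like a shift in the outcome.

Choose a bounded $\psi(q)$ with $\int\psi=\int q\psi=0$ and $\int q^2\psi=2/a$. By Taylor's theorem,
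\[
\int g(y,v+\alpha q)\psi(q)\,dq=\alpha^2\partial_yg(y,v)+O(\alpha^3\varphi(y)).
\]
Apply Lemma B2 with $s=2$. $\blacksquare$

\hd{Proof of (iii)} The law of $e$ given $U=u$ is normal with a fixed variance $\sigma^2>0$ and a mean that is strictly monotone in $u$. Denote its density by $f(y|u)$.

Fix $\epsilon>0$. Since $\T$ is closed and null, there are finitely many disjoint intervals $K_i$ in the support of $V$ that carry all but $\epsilon$ of its mass, each of length at most half its distance from $\T$. Let $\nu_x^0$ be uniform on $K_i$ when $v\in K_i$, and the point mass at $v$ otherwise. These kernels respect (\ref{band}). Take $\beta^0=0$.

For $v\in K_i$, let $\bar P_i$ be the resulting law of $(D,Y)$. The score for $\beta$ has the form $z\ell_i(D,Y)$, where $\ell_i$ has mean zero. The densities on $\{D=1\}$ are Gaussian convolutions, so the information for $\beta$ is at most $\sigma^{-2}$ at every $x$.

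Consider the functions $\E[\psi(p)|D,Y]$, where $p$ is uniform on $K_i$ and $\psi$ is bounded with mean zero. We claim that they are dense among the mean zero elements of $L_2(\bar P_i)$. Suppose that such an element $\gamma$ is orthogonal to all of them. Let $\gamma_0$ be its value on $\{D=0\}$, and $\gamma_1(y)$ its value on $\{D=1\}$. Then $\E[\gamma|p]=0$; that is,
\[
(1-p)\gamma_0+\int_0^p\!\int\gamma_1(y)f(y|u)\,dy\,du=0\qquad\text{for almost all }p\in K_i .
\]
Differentiating gives $\int(\gamma_1-\gamma_0)f(y|u)\,dy=0$ for almost all $u\in K_i$. By completeness of the normal location family, $\gamma_1=\gamma_0$ almost everywhere. So $\gamma$ is constant, and hence zero. This proves the claim.

Choose $\psi_i$ so that $\ell_i+\E[\psi_i(p)|D,Y]$ has $L_2(\bar P_i)$ norm at most $\epsilon$. Consider the path with slope $t$ whose mixing law has density $1+tz\psi_i$ relative to $\nu_x^0$ when $v\in K_i$, and equals $\nu_x^0$ otherwise. It combines a bounded linear tilt with a location shift of finite information, so it is differentiable in quadratic mean at $t=0$. Its information is at most $\epsilon^2+\epsilon/\sigma^2$.

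Take $t=2An^{-1/2}$. Then $n$ times the squared Hellinger distance between $\bar P^0$ and $\bar P^1$ is eventually at most $CA^2(\epsilon^2+\epsilon/\sigma^2)$, with $C$ an absolute constant. Choose $\epsilon$ small and apply Lemma B1. $\blacksquare$

\medskip
In each of these three proofs, the two hypotheses share the $\theta_\tau$, the design and the error law. This gives the last sentence of the theorem.

\hd{Proof of (iv)} Use the error law $g_0$ and $\beta=0$. Compare the scores
\[
p^0(x)=v,\qquad p^1(x)=v-\bigl(\delta-\tfrac14|v-\tfrac12|\bigr)_+ .
\]
Both have slopes in $[3/4,5/4]$. They cross $1/2$ at $v=1/2$ and at $v=1/2+4\delta/5$ respectively, and both models belong to $\mathcal P_s(\{1/2\})$. The scores differ by at most $\delta$, on a set of probability $O(\delta)$. The $\chi^2$ divergence is therefore $O(\delta^3)$. Take $\delta$ to be a small multiple of $n^{-1/3}$. $\blacksquare$

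\subsection{Proof of Proposition 1}

Each $\mu_j$ is a polynomial in $F_\eta^{-1}(u)$, so G$(s)$(i)--(ii) hold. The determinant of $J_\tau$ is continuous in $\tau$, so it suffices to show that it never vanishes.

Let $\eta_\tau=F_\eta^{-1}(\tau)$. On polynomials, the map $\phi\mapsto\E\phi(\rho\,\cdot+\zeta)$ is triangular and invertible. Hence there is a polynomial $\phi_j$ of degree $j$ such that
\[
\E\phi_j(\rho w+\zeta)=(w-\eta_\tau)^j\qquad\text{for all }w .
\]
Replace $e^j$ by $\phi_j(e)$, and $je^{j-1}$ by $\phi_j'(e)$, in the definition of $J_\tau$. This multiplies $J_\tau$ by a nonsingular triangular matrix.

Now $\E[\phi_j(e)|U=u]=(F_\eta^{-1}(u)-\eta_\tau)^j$ vanishes at $u=\tau$ to order exactly $j$. So the upper left $(s-2)\times(s-2)$ block of the new matrix is triangular with nonzero diagonal, and the first $s-2$ entries of its last column vanish. The remaining entry of that column is
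\[
\E[\phi_{s-1}'(e)|U\le\tau]=\frac{s-1}{\rho}\,\E\bigl[(\eta-\eta_\tau)^{s-2}\bigm|\eta\le\eta_\tau\bigr].
\]
It is nonzero because the integrand has constant sign and is almost surely nonzero. $\blacksquare$

\end{document}
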